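# Mutual information and the depth scale of random neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast a deep random network with noisy neurons forgets its input. Mean-field theory predicts a depth scale $\xi$, which is computed from correlations and ignores what a decoder could do with the weights. We prove that $\xi$ also governs Shannon information. (i) In a normalized network of width $n$ and depth $L$, the mutual information between a uniform input and the output, given all weights, is of order $ne^{-L/\xi}$ until it reaches order one. No input distribution does better. (ii) Forgetting has a cutoff at depth $\xi\ln n$, with a window of constant size. Before it, a linear readout tells two inputs apart. After it, no decoder can. (iii) The exponent is unchanged in standard networks without normalization, and inputs designed with knowledge of the weights are still forgotten after $O(\ln n)$ layers. The results hold at every positive noise level, in both the ordered and the chaotic phase.

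---

The mean-field theory of initialization follows two inputs through a wide random network and records their correlation [1]. This correlation converges to a fixed point at a rate $e^{-L/\xi}$. Schoenholz et al. [2] proposed that $\xi$ is the depth to which *information* can travel, and that it therefore limits the depth at which networks can be trained. This hypothesis is the usual justification for initializing at the edge of chaos, and it has been applied to networks with dropout and other kinds of noise [2, 3].

Correlation, however, is not information. A noiseless network with invertible layers preserves its input at every depth, whatever the value of $\xi$. A noisy network in the chaotic phase resembles a random code, so a decoder that knows the weights might succeed long after correlations have settled. Existing tools do not decide the matter. Exact entropy formulas apply at fixed depth and resolve the information only up to $o(n)$. Worst-case data-processing inequalities allow it to survive for exponentially many layers.

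Here we settle the question for fully connected networks with Gaussian weights, by bounds that are uniform in width and depth. Section 1 states the results. Section 2 applies them to common neurons and discusses earlier work. All proofs are in the Supplementary Material.

## 1 Noisy random networks and main results

**The model—** A neuron is a Markov kernel $P(\cdot\,|z)$ from $\mathbb R$ to $\mathbb R$, describing both the activation and the noise. Fix a width $n\ge4$ and a bias strength $\omega\in[0,1)$. Let $W_1,W_2,\dots$ be independent $n\times(n+1)$ matrices with i.i.d. $\mathcal N(0,1)$ entries, collectively denoted $\mathbf W$. Their first columns are the biases. For an input $x$ on the unit sphere of $\mathbb R^n$, set $t_0=(\sqrt\omega,\sqrt{1-\omega}\,x)$ and

$$
Z_\ell=W_\ell t_{\ell-1},\qquad T_{\ell,i}\sim P(\cdot\,|Z_{\ell,i}),\qquad t_\ell=\Big(\sqrt\omega,\ \sqrt{1-\omega}\,\frac{T_\ell}{\|T_\ell\|}\Big). \tag{1}
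$$

Different neurons use independent noise, and $0/\|0\|$ stands for a fixed unit vector. The last step is root-mean-square layer normalization. For $\pm1$ neurons it is the usual scaling by $1/\sqrt n$. Theorem 4 removes it for real-valued neurons.

Let $Z\sim\mathcal N(0,1)$, $T\sim P(\cdot\,|Z)$ and $\varphi(z)=\mathbb E[T|Z=z]$. Write $P_T$ for the law of $T$. We assume:

- **(H1)** The law of $(Z,T)$ has a density $k$ with respect to the product of its marginals. It satisfies $k\in L^r$ for some $r>2$ and $\ln\|k(z,\cdot)\|_{L^2(P_T)}\le C(1+z^2)$. The maximal correlation of $Z$ and $T$ is less than $1$.
- **(H2)** $T$ is sub-Gaussian, non-constant, and scaled so that $\mathbb ET^2=1$. The function $\varphi$ is bounded or Lipschitz.

Hypothesis (H1) says that the neuron is noisy. It holds for any activation if Gaussian noise of any positive variance is added to the pre-activation.

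**The mean-field depth scale—** Let $\varphi_j$ be the coefficients of $\varphi$ in the orthonormal Hermite basis. For standard Gaussians $Z,Z'$ with correlation $s$, the correlation map of [1, 2] is

$$
\Gamma(s)=\omega+(1-\omega)\,\mathbb E[\varphi(Z)\varphi(Z')]=\omega+(1-\omega)\sum_{j\ge0}\varphi_j^2s^j .
$$

It is convex on $[0,1]$, and $\Gamma(1)<1$ because $T$ is not a function of $Z$. It therefore has a unique fixed point $c_*\in[0,1)$, with slope $\chi=\Gamma'(c_*)<1$. We exclude one degenerate case:

- **(H3)** $\chi>0$.

The depth scale is $\xi=1/\ln(1/\chi)$, and we put $L_*=\xi\ln n$.

**Statements—** Hypotheses (H1)–(H3) are in force throughout. The constants $c,C>0$ and $\eta\in(0,1)$ depend only on $P$ and $\omega$.

**Theorem 1 (Decay of information).** *For every input $X$ independent of the weights and every $L\ge1$,*

$$
I(X;T_L\,|\,\mathbf W)\le
\begin{cases}
C\,n\,e^{-L/\xi}, & L\le L_*,\\
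C\,\eta^{\,L-L_*}, & L\ge L_*.
\end{cases}
$$

*If $X$ is uniform on the sphere, then $I(X;T_L\,|\,\mathbf W)\ge c\,n\,e^{-L/\xi}-C$.*

Let $d_L(x,x')$ be the total variation distance between the laws of $T_L$ under the inputs $x$ and $x'$, for the realized weights.

**Theorem 2 (Cutoff).** *For all inputs $x,x'$,*

$$
\mathbb E\,d_L(x,x')\ge1-4\exp\!\big(-c\,(1-\langle x,x'\rangle^2)\,e^{(L_*-L)/\xi}\big),
$$

*and this bound is achieved by thresholding a linear function of $t_L$. For $L\ge L_*$,*

$$
\mathbb E\,d_L(x,x')\le C\eta^{(L-L_*)/2}.
$$

Thus, for inputs whose overlap stays away from $\pm1$, the distance falls from $1$ to $0$ at depth $\xi\ln n+O(1)$. An unrestricted decoder gains only a bounded number of layers over a linear one.

The next result lets the input depend on the weights, as happens when trained layers precede a frozen random block. Let $\mathrm{Cap}_L(\mathbf W)$ be the Shannon capacity of the channel $x\mapsto T_L$ for the realized weights.

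**Theorem 3 (Inputs that know the weights).** *For $L\ge3$, $\ \mathbb E\,\mathrm{Cap}_L(\mathbf W)\le Cn\eta^{L/2}$.*

Finally, the *plain* network is obtained from (1) by replacing $T_\ell/\|T_\ell\|$ with $T_\ell/\sqrt n$. This is the architecture of [1, 2], in units where the stationary variance of the pre-activations is $1$. Its variance map is $V(v)=\omega+(1-\omega)\mathbb ET^2$, where now $Z\sim\mathcal N(0,v)$.

**Theorem 4 (No normalization).** *Let $T$ be a bounded, possibly random, function of $Z+\sigma N$, with $N\sim\mathcal N(0,1)$ and $\sigma>0$. Suppose that $|V(v)-1|\le\lambda'|v-1|$ for some $\lambda'<1$ and all $v\ge0$. Then in the plain network, for every $\varepsilon\in(0,1)$ and every unit input $X$ independent of the weights,*

$$
I(X;T_L\,|\,\mathbf W)\le C_\varepsilon\big(n\,e^{-(1-\varepsilon)L/\xi}+\ln n\big).
$$

*The lower bounds of Theorems 1 and 2 also hold.*

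**Method—** We regard the later weights and the output together as one observation of a Gaussian pre-activation vector. Averaging over one weight matrix makes the neurons of its layer independent. Hypercontractivity then gives a contraction of information that does not depend on the width, although at the wrong rate.

Once the information is a small fraction of $n$, the observation is too weak to favor atypical overlaps. A second moment computation, conditioned on one direction of the weight matrix, then gives the right rate. The remaining errors are summable over layers, and a convexity argument turns them into a constant factor.

## 2 Depth scales of common neurons

**Checking the noise hypothesis—** For a Gaussian pair with correlation $\rho\in(0,1)$, the maximal correlation is $\rho$, we have $k\in L^r$ for $r<1+1/\rho$, and $\ln\|k(z,\cdot)\|_2$ is quadratic in $z$. Processing the second variable cannot increase any of these quantities. Hence (H1) holds whenever $T$ is a random function of $Z+\sigma N$, which allows for dropout.

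It also holds for binary neurons whose firing probability always lies in $(0,1)$, as in sigmoid belief networks. There $k$ is bounded, and no non-constant function of $T$ is determined by $Z$.

**Threshold neurons—** Let $T$ be $\operatorname{sign}Z$, flipped with probability $p\in(0,\frac12)$, and let $\omega=0$. Then $\Gamma(s)=\frac2\pi(1-2p)^2\arcsin s$, so

$$
L_*=\frac{\ln n}{\ln\dfrac{\pi}{2(1-2p)^2}} .
$$

However small the fixed value of $p$, the input is lost within $\ln n/\ln(\pi/2)+O(1)$ layers.

**Rectified neurons—** Let $T\propto\max(Z+\sigma N,0)$ and $\omega=0$. Writing $s=(1+\sigma^2)\cos\theta$, we have $\Gamma(s)=(\sin\theta+(\pi-\theta)\cos\theta)/\pi$. The fixed point and its slope are given by

$$
\tan\theta-\theta=\pi\sigma^2,\qquad \chi=\frac{1-\theta/\pi}{1+\sigma^2}.
$$

Hence $\xi\sim(\pi^2/3\sigma^2)^{1/3}$ for weak noise.

**Saturating neurons and the edge of chaos—** Let $T\propto\tanh(g(Z+\sigma N))$ with $g>0$. The variance map is increasing and concave with $V(0)>0$, so Theorem 4 applies as well.

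Both $\Gamma$ and $\Gamma'$ are continuous in $(s,\sigma)$, including at $\sigma=0$. By strict convexity, the noiseless map has exactly one fixed point in $[0,1]$ with slope at most $1$, and $\chi$ tends to that slope as $\sigma\to0$. Thus $\xi$ stays bounded in both the ordered and the chaotic phase. It diverges only on the critical line of [1, 2], where the noiseless map has $\Gamma'(1)=1$.

**Other related works—** Signal propagation theory [1–3] works with second moments. A recent finite-width study [4] measures information about the similarity of two inputs through a Gaussian-channel proxy.

Formulas for the entropy of multi-layer models were predicted in [5, 6]. Gabrié et al. [7] proved the two-layer case, and Chen and Xia [8] treated every fixed depth. These results give $\lim_n I/n$, so they do not reach depths that grow with $n$ or information of order one. Proposition 3 below is a one-sided, finite-width counterpart of the decoupling of layers in [7, 8]. It is useful when little information is left, and it is proved without interpolation.

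Strong data-processing inequalities for noisy circuits [9, 10] hold for all weights and have been applied to deep networks in [11]. The worst-case contraction coefficient of a whole layer is exponentially close to $1$ in its width. Suitably chosen gates can indeed preserve a bit over very large depths [12], so the law of the weights is essential to our result. The cutoff observed numerically in [13] concerns the Markov chain averaged over the weights. In model (1), that chain forgets the input in one step.

Among our tools, the link between hypercontractivity and information contraction is due to Ahlswede and Gács [14], and the functional $S$ below is a rescaling of Sibson's information [15]. Conditioning on a mean field before taking a second moment is a technique used for spin glasses by Bolthausen [16]. Our linear readout is a linearized forward pass with Gaussian-smoothed activations, as in [5, 17].

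## 3 Conclusion and perspectives

The correlation depth of mean-field theory is also the decay length of Shannon information in noisy random networks. The width enters only through the prefactor $n$, which places the cutoff at $\xi\ln n$.

These are statements about networks at initialization, and they do not by themselves show that training fails beyond the cutoff. The rate in Theorem 3 is not claimed to be sharp, and Theorem 4 leaves $O(\ln n)$ nats unaccounted for. Orthogonal, tied and residual weights are natural next cases.

---

# Supplementary Material

## A Preliminaries

### A.1 Gaussian inequalities

Norms and entropies are taken under the standard Gaussian law for functions of pre-activations, and under $P_T^{\otimes n}$ for functions of outputs. We write

$$
R_\alpha f(z)=\mathbb Ef(\alpha z+\sqrt{1-\alpha^2}\,N),\qquad \operatorname{Ent}f=\mathbb E[f\ln f]-\mathbb Ef\,\ln\mathbb Ef .
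$$

The following hold for non-negative functions in every dimension.

- **(G1)** If $N,N'$ are standard Gaussian vectors with correlation $\varrho$ and $|\varrho|\le p-1\le1$, then $\mathbb E[f(N)g(N')]\le\|f\|_p\|g\|_p$ [18].
- **(G2)** $\operatorname{Ent}(R_\alpha f)\le\alpha^2\operatorname{Ent}f$ [19].
- **(G3)** For $p>1$, $\ \|\sup_{0\le\alpha<1}R_\alpha f\|_p\le\frac p{p-1}\|f\|_p$ [20].

To see (G3), take a Brownian motion $B$ and the martingale $M_\alpha=\mathbb E[f(B_1)|B_\alpha]$. Then $R_\alpha f(B_1)=\mathbb E[M_\alpha|B_1]$, and Doob's inequality applies.

### A.2 Concentration of overlaps

Put $\bar q=\Gamma(1)$ and $\lambda=(\bar q-c_*)/(1-c_*)$, so that $\chi\le\lambda<1$. For $s\in[-1,1]$,

$$
|\Gamma(s)-c_*|\le\min\{\lambda,\ \chi+C|s-c_*|\}\;|s-c_*| . \tag{2}
$$

The first bound holds because $\Gamma$ has non-negative coefficients and $|s^j-c_*^j|/|s-c_*|$ is largest at $s=1$. The second follows from smoothness near $c_*$, and from the first bound elsewhere.

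The symbol $\zeta$ denotes any random variable with $\mathbb E\exp(cn\zeta^2)\le2$, possibly a different one at each occurrence. Thus $\mathbb P(|\zeta|>\delta)\le2e^{-cn\delta^2}$. This is a bound on an Orlicz norm. It is therefore preserved by conditional expectations and, up to the constant, by sums with absolutely summable deterministic coefficients. We use two further facts.

- **(F1)** Consider finitely many averages of $n$ i.i.d. terms, each term a product of two sub-Gaussian variables. A bounded function of these averages that is Lipschitz in a fixed neighborhood of their means equals its value at the means plus $\zeta$. This follows from Bernstein's inequality [21].
- **(F2)** Fix $\kappa\in(0,1)$. If $D_\ell\ge0$ and $D_{\ell+1}\le(\kappa+C\lambda^\ell)D_\ell+|\zeta|$, then $D_K\le C\kappa^KD_0+|\zeta|$ uniformly in $K$. Indeed, a product of $j$ consecutive factors $\kappa+C\lambda^\ell$ is at most $C\kappa^j$.

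**Lemma 1.** *Let two copies of the network share $W_2,W_3,\dots$ and use independent neuron noise. Suppose that their first pre-activations are standard Gaussian vectors with correlation $s$. Then*

$$
\langle t_1,t_1'\rangle=\Gamma(s)+\zeta,\qquad |\langle t_K,t_K'\rangle-c_*|\le C\chi^K+|\zeta| .
$$

*Proof.* The first claim is (F1), applied to the averages of $T_{1,i}T'_{1,i}$, $T_{1,i}^2$ and $T_{1,i}'^2$.

Let $Q_\ell=\langle t_\ell,t'_\ell\rangle$. Given the past, the next pre-activations are standard Gaussian vectors with correlation $Q_\ell$, so $Q_{\ell+1}=\Gamma(Q_\ell)+\zeta$. Put $D_\ell=|Q_\ell-c_*|\le2$. The first bound in (2) gives $D_\ell\le2\lambda^\ell+|\zeta|$. Inserting this in the second gives $D_{\ell+1}\le(\chi+C\lambda^\ell)D_\ell+|\zeta|$. Now apply (F2). ∎

### A.3 An information functional

Let $U$ be an observation of a variable $Y$, with conditional density $f_u(y)$ with respect to a measure $\nu(du)$. With norms taken over $Y$, define

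$$
S(\theta)=\ln\int\|f_u\|_{1/(1-\theta)}\,\nu(du),\qquad0\le\theta<1 .
$$

By Hölder's inequality $S$ is convex and non-decreasing, with $S(0)=0$. The derivative of $\|f_u\|_{1/(1-\theta)}$ at $0$ is $\operatorname{Ent}f_u$, and $\int\operatorname{Ent}f_u\,d\nu=I(Y;U)$. When $S(\frac12)<\infty$, convexity justifies differentiating under the integral, and we get

$$
I(Y;U)=S'(0)\le2S(\tfrac12),\qquad S(\theta)\le2\theta S(\tfrac12)\quad\text{for }\theta\le\tfrac12 . \tag{3}
$$

We apply this to $Y=Z_1$, which is standard Gaussian for every input, and to $U_L=(W_2,\dots,W_L,T_L)$. The measure $\nu$ is the product of the law of the weights and $P_T^{\otimes n}$. The densities satisfy

$$
f^1_u(z)=\prod_ik(z_i,u_i),\qquad f^{L+1}_{(W,u)}(z)=\mathbb E\big[f^L_u(Wt_1)\,\big|\,Z_1=z\big]. \tag{4}
$$

Write $S_L(\theta)$ for the functional and $S_L=S_L(\frac12)$. Then $S_1\le n\ln\|k\|_2\le Cn$. If $X$ is independent of the weights,

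$$
I(X;T_L|\mathbf W)=I(X;U_L|W_1)\le I(X,W_1;U_L)\le I(Z_1;U_L). \tag{5}
$$

## B Proof of the upper bound

### B.1 A contraction independent of the width

Let $\mathsf Kg(z)=\mathbb E[g(T)|Z=z]$.

**Lemma 2.** *There is $\eta\in(0,1)$ such that, for every $n$, the operator $\mathsf K^{\otimes n}$ has norm at most $1$*

*(a) from $L^{1/(1-\eta\theta)}$ to $L^{1/(1-\theta)}$ for $0\le\theta\le\frac12$;*

*(b) from $L^p$ to $L^{p/\eta}$ for $p\ge2$.*

*Proof.* Let $\mathsf M$ be $\mathsf K$ or its adjoint, let $\rho<1$ be the maximal correlation, and let $g_0=g-\mathbb Eg$. Then $\|\mathsf Mg_0\|_2\le\rho\|g_0\|_2$ and $\|\mathsf Mg_0\|_r\le\|k\|_r\|g_0\|_2$. By Hölder's inequality, there is $p_0>2$, independent of $g$, with $(p_0-1)\|\mathsf Mg_0\|_{p_0}^2\le\|g_0\|_2^2$.

For $p\ge2$, every random variable $h$ satisfies $\|h\|_p^2\le(\mathbb Eh)^2+(p-1)\|h-\mathbb Eh\|_p^2$ [22]. Hence $\|\mathsf Mg\|_{p_0}\le\|g\|_2$.

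Put $\eta=2/p_0$. The case $\mathsf M=\mathsf K$ is (b) at $p=2$. By duality, the adjoint case is (a) at $\theta=\frac12$. Riesz–Thorin interpolation with the $L^\infty$ and $L^1$ contractions gives the other exponents. Contractions from $L^p$ to $L^q$ with $p\le q$ tensorize by Minkowski's inequality. ∎

**Proposition 1.** *We have $S_{L+1}\le\eta S_L$ and $I(Z_1;U_{L+1})\le\eta\,I(Z_1;U_L)$. In particular, $S_L\le Cn\eta^L$.*

*Proof.* By (4), $f^{L+1}_{(W,u)}=\mathsf K^{\otimes n}g_{W,u}$, where $g_{W,u}(T_1)=f^L_u(Wt_1)$. Since $Wt_1$ is standard Gaussian for each fixed $t_1$, Jensen's inequality gives

$$
\mathbb E_W\|g_{W,u}\|_p\le\|f_u^L\|_p\qquad(p\ge1). \tag{6}
$$

With Lemma 2(a) and convexity, this yields $S_{L+1}(\theta)\le S_L(\eta\theta)\le\eta S_L(\theta)$ for $\theta\le\frac12$. Take $\theta=\frac12$ for the first claim, and differentiate at $0$ for the second. ∎

### B.2 A conditional second moment

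Put $C_0=32/(1-\bar q)$ and $\delta_0=1/(2C_0)$.

**Lemma 3.** *Let $q\in[0,\bar q]$, $\delta\in(0,\delta_0]$ and $m\in\mathbb R^{n+1}$. Let $(t,t')$ be a random pair of unit vectors, independent of a Gaussian weight matrix $W$. Let $\mathcal B$ be the event that one of*

$$
\langle t,t'\rangle,\quad\langle t,m\rangle,\quad\langle t',m\rangle,\quad\|m\|^2 \tag{7}
$$

*differs from $q$ by more than $\delta$. Set $e=m/\|m\|$ if $q\ge2\delta$ and $m\ne0$, and $e=0$ otherwise. Set $G=We$.*

*Then $|\langle t,e\rangle^2-q|\le7\delta$ outside $\mathcal B$, and every $f\ge0$ satisfies*

$$
\mathbb E\Big[\mathbb E\big[f(Wt)f(Wt')\,\big|\,G\big]^{1/2}\Big]\le\frac1\delta\,\|f\|_{1/(1-C_0\delta)}+\mathbb P(\mathcal B)^{1/2}\|f\|_2 .
$$

*If $t$ and $t'$ are i.i.d., the factor $1/\delta$ can be omitted.*

*Proof.* Let $\alpha=\langle t,e\rangle$ and $\alpha'=\langle t',e\rangle$. Outside $\mathcal B$ both are non-negative, and $\alpha^2,\alpha'^2,\alpha\alpha'$ lie within $7\delta$ of $q$. This is clear if $q<2\delta$. Otherwise it holds because they lie between $(q-\delta)^2/(q+\delta)$ and $(q+\delta)^2/(q-\delta)$.

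Fix $(t,t')$ outside $\mathcal B$, and write

$$
Wt=\alpha G+\sqrt{1-\alpha^2}\,N,\qquad Wt'=\alpha'G+\sqrt{1-\alpha'^2}\,N' .
$$

The vectors $N,N'$ are standard Gaussian and independent of $G$. Their correlation $\varrho$ satisfies

$$
|\varrho|=\frac{|\langle t,t'\rangle-\alpha\alpha'|}{\sqrt{(1-\alpha^2)(1-\alpha'^2)}}\le\frac{8\delta}{1-\bar q-7\delta}\le\frac{C_0\delta}2 .
$$

Let $p=1+C_0\delta/2$ and $h_\alpha=(R_\alpha f^p)^{1/p}$. By (G1),

$$
\mathbb E[f(Wt)f(Wt')\,|\,G,t,t']\le h_\alpha(G)\,h_{\alpha'}(G).
$$

We split the inner expectation in the statement according to $\mathcal B$, and use subadditivity of the square root. By Jensen and Cauchy–Schwarz, the part on $\mathcal B$ contributes at most $\mathbb P(\mathcal B)^{1/2}\|f\|_2$. By (G3) applied to $f^p$, the other part contributes at most

$$
\mathbb E\sup_{0\le\alpha<1}h_\alpha(G)\le\frac p{p-1}\|f\|_{p^2}\le\frac1\delta\|f\|_{p^2}.
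$$

If $t,t'$ are i.i.d., it contributes at most $\mathbb E\,h_\alpha(G)\le\|f\|_p$. Finally, $p\le p^2\le1/(1-C_0\delta)$. ∎

### B.3 The exponent

**Proposition 2.** *For every $\varepsilon\in(0,1)$, $\ S_L\le C_\varepsilon(n\chi^{(1-\varepsilon)L}+\ln n)$.*

*Proof.* Fix $K\ge1$, and write $\mathcal W=(W_2,\dots,W_K)$ and $W=W_{K+1}$. Let $t,t'$ be conditionally independent copies of $t_K$ given $(Z_1,\mathcal W)$. Iterating (4) gives

$$
\|f^{L+K}_{(\mathcal W,W,u)}\|_2^2=\mathbb E\big[f_u^L(Wt)f_u^L(Wt')\,\big|\,\mathcal W,W\big].
$$

Let $m=\mathbb E[t_K|\mathcal W]$, and let $t''$ be a copy of $t_K$ with the same $\mathcal W$ but an independent $Z_1$. Then $\langle t,m\rangle$ and $\|m\|^2$ are conditional expectations of $\langle t,t''\rangle$. By Lemma 1 with $s=1$ and $s=0$, all four quantities in (7) are within $C\chi^K+|\zeta|$ of $c_*$. Take $q=c_*$ and

$$
\delta=C_1\Big(\chi^K+\sqrt{(1+S_L)/n}\Big),
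$$

with $C_1\ge1$ large enough that $\mathbb P(\mathcal B)\le e^{-2S_L}$. The constant $C_1$ does not depend on $K$.

Suppose that $\delta\le\delta_0$. By Jensen's inequality, averaging over $W$ given $G$ inside the square root can only increase the expected norm. Apply Lemma 3 conditionally on $\mathcal W$, then integrate over $\mathcal W$ and $u$. With (3), this gives

$$
e^{S_{L+K}}\le\delta^{-1}e^{2C_0\delta S_L}+\mathbb P(\mathcal B)^{1/2}e^{S_L}\le2\delta^{-1}e^{2C_0\delta S_L}.
$$

Since $\delta\ge n^{-1/2}$ and $n\ge4$, we obtain

$$
S_{L+K}\le2C_0\delta\,S_L+\ln n. \tag{8}
$$

If $\delta>\delta_0$, then (8) holds because $S_{L+K}\le S_L$.

Choose $K$ such that $4C_0C_1\chi^K\le\chi^{(1-\varepsilon)K}$. By Proposition 1, there are $L_0$ and $n_0$ such that $(1+S_L)/n\le\chi^{2K}$ for $L\ge L_0$ and $n\ge n_0$. In this range (8) gives $S_{L+K}\le\chi^{(1-\varepsilon)K}S_L+\ln n$, which we iterate. The remaining cases follow from $S_L\le Cn$. ∎

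### B.4 The prefactor

Let $(B_s)_{s\in[0,1]}$ be a Brownian motion in $\mathbb R^n$ with $B_1=Z_1$, independent of the weights and of the neuron noise. Define the information profile

$$
A_L(s)=I(B_s;U_L).
$$

It is non-decreasing, with $A_L(0)=0$ and $A_L(1)\le2S_L$. For $s<s'<s''$, inequality (G2) applied conditionally on $B_s$ gives

$$
A_L(s')-A_L(s)\le\frac{s'-s}{s''-s}\,\big(A_L(s'')-A_L(s)\big).
$$

So $A_L$ is convex. In particular, it is $CS_L$-Lipschitz on $[0,(1+\bar q)/2]$.

**Proposition 3 (One more layer).** *For $s\in[c_*,1]$,*

$$
A_{L+1}(s)-A_{L+1}(c_*)\le A_L(\Gamma(s))-A_L(c_*)+C\big(1+n\chi^{5L/4}\big).
$$

*Proof.* Write $U_{L+1}=(W,U')$, where $W=W_2$ and $U'$ is a copy of $U_L$ that observes $Z'=Wt$, with $t=t_1$. The pair $(Z',U')$ is independent of $(B,t)$. Put

$$
J(s)=I(B_s,W;U')=I(W;U'|B_s).
$$

Since $W$ is independent of $B$, we have $A_{L+1}(s)=J(s)-I(W;U')$. The left side of the proposition is therefore $J(s)-J(c_*)$.

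Let $\Delta=1+(1+S_L)^{3/2}/\sqrt n$. Proposition 2 with $\varepsilon=\frac16$ gives $\Delta\le C(1+n\chi^{5L/4})$. It suffices to prove

$$
J(s)\le A_L(\Gamma(s))+C\Delta,\qquad J(c_*)\ge A_L(c_*)-C\Delta. \tag{9}
$$

*Upper bound in (9).* Let $t'$ be a conditionally independent copy of $t$ given $B_s$. Put $m=\mathbb E[t|B_s]$ and $q=\Gamma(s)$. By Lemma 1, each quantity in (7) equals $q+\zeta$. Take $\delta=C_1\sqrt{(1+S_L)/n}$, with $C_1$ large enough that $\mathbb P(\mathcal B)\le e^{-2S_L}$.

If $\delta>\delta_0$, then $J(s)\le A_L(1)\le2S_L\le C\Delta$. Otherwise, define $e$ and $G$ by Lemma 3 conditionally on $B_s$, and decompose

$$
J(s)=I(G;U'|B_s)+I(W;U'|G,B_s).
$$

Given $(G,B_s)$, the variable $U'$ observes $W$ with density $\mathbb E[f_u^L(Wt)|W,B_s]$. The squared $L^2$ norm of this density is $\mathbb E[f_u^L(Wt)f_u^L(Wt')|G,B_s]$. Hence (3), Jensen's inequality and the i.i.d. case of Lemma 3 give

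$$
I(W;U'|G,B_s)\le2\ln\big(e^{2C_0\delta S_L}+1\big)\le C\Delta .
$$

Let $\alpha=\langle t,e\rangle$. Given $(B_s,t)$, either $G=0$ and $\alpha=0$, or $G$ and $Z'$ are standard Gaussian vectors with correlation $\alpha$. In both cases the conditional information between $G$ and $U'$ is $A_L(\alpha^2)$. Since $U'$ is independent of $(B_s,t)$,

$$
I(G;U'|B_s)\le I(G;U'|B_s,t)=\mathbb EA_L(\alpha^2)\le A_L(q+7\delta)+2S_Le^{-2S_L}.
$$

By the Lipschitz bound, this is at most $A_L(q)+C\Delta$.

*Lower bound in (9).* There is nothing to prove if $c_*=0$. Otherwise put $a=\sqrt{c_*}$, $m=\mathbb E[t|B_{c_*}]$ and $e=m/\|m\|$. Again let $G=We$ and $\alpha=\langle t,e\rangle$. Both $\langle t,m\rangle$ and $\|m\|^2$ equal $c_*+\zeta$, so $\alpha=a+\zeta$. As $U'$ is independent of $\alpha$, the chain rule gives

$$
J(c_*)\ge I(G;U')=\mathbb EA_L(\alpha^2)-I(\alpha;U'|G).
$$

By convexity, $\mathbb EA_L(\alpha^2)\ge A_L(\mathbb E\alpha^2)\ge A_L(c_*)-CS_L/\sqrt n$.

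Let $\mathcal E=\{|\alpha-a|\le(1-a)/2\}$. On $\mathcal E$, the relative entropy between the laws of Gaussian pairs of vectors with correlations $\alpha$ and $a$ is at most $Cn(\alpha-a)^2$. Conditioning on whether $\mathcal E$ occurs, we get

$$
\begin{aligned}
I(\alpha;U'|G)&\le\ln2+\mathbb P(\mathcal E)\,I(\alpha;G,Z'\,|\,\mathcal E)+\mathbb P(\mathcal E^c)\,I(Z';U')\\
&\le\ln2+Cn\,\mathbb E(\alpha-a)^2+Cne^{-cn}\le C .
\end{aligned}
$$

This proves (9). ∎

**Upper bounds in Theorems 1 and 2.** Fix $L$. For $1\le j\le L$, define

$$
h_j=(1-c_*)\,\lambda^{\min(j-1,\,L-j)/8},\qquad \mu_j=\frac{A_j(c_*+h_j)-A_j(c_*)}{h_j}.
$$

By (2), $0\le\Gamma(c_*+h_{j+1})-c_*\le\lambda h_{j+1}\le h_j$. Proposition 3, the convexity of $A_j$ and the second bound in (2) then give

$$
\mu_{j+1}\le(\chi+Ch_{j+1})\,\mu_j+\frac{C(1+n\chi^{5j/4})}{h_{j+1}} .
$$

We have $\mu_1\le Cn$ and $\sum_jh_j\le C$. Since $\lambda\ge\chi$, we also have $1/h_{j+1}\le C\chi^{-\min(j,L-j)/8}$. Therefore

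$$
\mu_L\le Cn\chi^L+C\sum_{j=1}^{L-1}\chi^{L-j}\Big(\chi^{-(L-j)/8}+n\chi^{9j/8}\Big)\le C(1+n\chi^L).
$$

Convexity gives $A_L(c_*)\le c_*A_L(1)$, and $h_L=1-c_*$. Hence

$$
I(Z_1;U_L)=A_L(1)\le\mu_L\le C(1+n\chi^L).
$$

With (5), this is the bound of Theorem 1 for $L\le L_*$. It also shows that $I(Z_1;U_L)\le C$ at $L=\lceil L_*\rceil$, and Proposition 1 then gives the bound for larger $L$.

For Theorem 2, take $X$ uniform on $\{x,x'\}$. Pinsker's inequality gives $\frac12\mathbb E\,d_L(x,x')^2\le I(X;T_L|\mathbf W)$. ∎

## C Proof of the lower bound

### C.1 A linear readout

Let $a=\sqrt{c_*}$. For a scalar standard Gaussian $N$, define

$$
F(g)=\mathbb E\,\varphi(ag+\sqrt{1-a^2}N),\qquad H(g)=\frac{\mathbb E\big[N\varphi(ag+\sqrt{1-a^2}N)\big]}{\sqrt{1-a^2}} .
$$

By (H2), $F$ is sub-Gaussian under the Gaussian law and $H$ is bounded. The Hermite coefficient of $F$ in degree $j$ is $a^j\varphi_j$, and that of $H$ in degree $j-1$ is $\sqrt j\,a^{j-1}\varphi_j$.

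Start from an orthonormal pair $(e_0,e_0')$ in $\mathbb R^{n+1}$, independent of the weights. Given $(e_\ell,e'_\ell)$, put $G=W_{\ell+1}e_\ell$ and $G'=W_{\ell+1}e'_\ell$. With operations taken coordinatewise, set

$$
y=\Big(\sqrt\omega,\ \sqrt{\tfrac{1-\omega}n}\,F(G)\Big),\qquad y'=\Big(0,\ \sqrt{\tfrac{1-\omega}n}\,H(G)\,G'\Big).
$$

Let $(e_{\ell+1},e'_{\ell+1})$ be the Gram–Schmidt orthonormalization of $(y,y')$, or a fixed pair if these vectors are dependent. If $c_*=0$, take $e_\ell=0$ throughout and normalize only $y'$. The frames depend only on the weights and on $(e_0,e_0')$. Put

$$
\alpha_\ell=\langle t_\ell,e_\ell\rangle,\qquad\beta_\ell=\langle t_\ell,e'_\ell\rangle .
$$

**Lemma 4.** *Uniformly in $L$:*

*(a) if $\alpha_0=a$, then $\beta_L=\chi^{L/2}\beta_0+\zeta$;*

*(b) if $\beta_0=\zeta$, then $\beta_L=\zeta$, whatever the value of $\alpha_0$.*

*Proof.* Condition on the first $\ell$ layers, and let $\tau=(\sqrt\omega,\sqrt{(1-\omega)/n}\,T_{\ell+1})$. The triples $(T_{\ell+1,i},G_i,G_i')$ are i.i.d. The Hermite expansions give

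$$
\mathbb E\|\tau\|^2=1,\quad\mathbb E\|y\|^2=c_*,\quad\mathbb E\|y'\|^2=\chi,\quad\mathbb E\langle y,y'\rangle=0,
$$

$$
\mathbb E\langle\tau,y\rangle=\Gamma(a\alpha_\ell),\qquad\mathbb E\langle\tau,y'\rangle=\beta_\ell\,\Gamma'(a\alpha_\ell).
$$

By (F1),

$$
\alpha_{\ell+1}=\frac{\Gamma(a\alpha_\ell)}a+\zeta,\qquad\beta_{\ell+1}=\frac{\Gamma'(a\alpha_\ell)}{\sqrt\chi}\,\beta_\ell+\zeta, \tag{10}
$$

where the first equation reads $\alpha_{\ell+1}=0$ if $a=0$.

By (2), $|\alpha_\ell-a|\le\lambda^\ell|\alpha_0-a|+|\zeta|$. The function $\Gamma'$ is Lipschitz on $[-a,a]$, and $|\beta_\ell|\le1$. In case (a) we get $\beta_{\ell+1}=\sqrt\chi\,\beta_\ell+\zeta$, and the claim follows by iteration. In case (b) we get $|\beta_{\ell+1}|\le(\sqrt\chi+C\lambda^\ell)|\beta_\ell|+|\zeta|$, and (F2) applies. ∎

Suppose that $\beta_0=b>0$ in case (a). The test $\{\beta_L>b\chi^{L/2}/2\}$ then separates the two cases, with each error probability at most

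$$
2\exp(-cb^2n\chi^L). \tag{11}
$$

### C.2 Lower bounds in Theorems 1 and 2

For Theorem 2, we may assume $x'\ne\pm x$. Let $t_0,t_0'$ correspond to $x,x'$, and set

$$
b^2=\min\{1-\langle t_0,t_0'\rangle^2,\ 1-c_*\}\ge(1-c_*)(1-\omega)(1-\langle x,x'\rangle^2).
$$

Choose a unit vector $e_0'\perp t_0'$ with $\langle t_0,e_0'\rangle=b$. Since $1-b^2\ge a^2$, we can then choose $e_0\perp e_0'$ with $\langle t_0,e_0\rangle=a$. The input $x$ falls under case (a), and $x'$ under case (b). As $n\chi^L=e^{(L_*-L)/\xi}$, the claim follows from (11).

For Theorem 1, let $(E,E')$ be a uniformly random orthonormal pair in $\mathbb R^n$, and let $\kappa=(c_*-\omega)/(1-\omega)\in[0,1)$. Then $X=\sqrt\kappa E+\sqrt{1-\kappa}E'$ is uniform on the sphere, and

$$
I(X;T_L|\mathbf W)=I(E,E';T_L|\mathbf W)\ge I(E';T_L\,|\,E,\mathbf W).
$$

The right side is the relative entropy between the laws of $(E,E',\mathbf W,T_L)$ and $(E,E'',\mathbf W,T_L)$, where $E''$ is a conditionally independent copy of $E'$ given $E$.

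Take $e_0=(\sqrt\omega,\sqrt{c_*-\omega}\,E)/a$, or $e_0=0$ if $a=0$. Take $e_0'=(0,E')$ under the first law and $e_0'=(0,E'')$ under the second. The first law is case (a) with $b=\sqrt{1-c_*}$. The second is case (b), because $\langle E',E''\rangle=\zeta$.

If an event has probabilities $\pi_1$ and $\pi_0$ under two laws, their relative entropy is at least $\pi_1\ln(1/\pi_0)-\ln2$. With (11), this gives the bound $cn\chi^L-C$. ∎

## D Proofs of the extensions

### D.1 Proof of Theorem 3

Lemma 2(b) and (6) give $S_{L+1}(1-\eta/p)\le S_L(1-1/p)$ for $p\ge2$. Iterating from $p=2$, we obtain for $p=2\eta^{-K}$ that

$$
S_{2K}(1-1/p)\le S_K\le Cn\eta^K .
$$

Fix the weights of a network of depth $2K+1$. Let $g_v(T_1)$ be the density of the output at $v$ given $T_1$. For any input, put $z=W_1t_0$. By Hölder's inequality, the density of the output is at most

$$
\|g_v\|_p\prod_i\|k(z_i,\cdot)\|_{p/(p-1)}\le\|g_v\|_p\prod_i\|k(z_i,\cdot)\|_2^{2/p}\le\|g_v\|_p\,e^{C(n+\|W_1\|_{\rm op}^2)/p}.
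$$

The last step uses (H1). The right side does not depend on the input. Comparing every output law with the law of density proportional to $\|g_v\|_p$ gives

$$
\mathrm{Cap}_{2K+1}(\mathbf W)\le\frac{C(n+\|W_1\|_{\rm op}^2)}p+\ln\int\|g_v\|_p\,P_T^{\otimes n}(dv).
$$

We have $\mathbb E\|W_1\|_{\rm op}^2\le Cn$ [21]. By Jensen's inequality and (6), the expected capacity is at most $Cn/p+S_{2K}(1-1/p)\le Cn\eta^K$. Even depths follow because capacity cannot increase with depth. ∎

### D.2 Proof of Theorem 4

In the plain network, let $\tau_\ell=(\sqrt\omega,\sqrt{(1-\omega)/n}\,T_\ell)$ and $\tau_0=t_0$. Keep the notation $t_\ell$ for the normalized vector built from $T_\ell$. Hoeffding's inequality gives $\|\tau_{\ell+1}\|^2=V(\|\tau_\ell\|^2)+\zeta$. The contraction of $V$ then gives $\|\tau_\ell\|^2=1+\zeta$, and hence

$$
\|\tau_\ell-t_\ell\|\le C\,\big|\|\tau_\ell\|^2-1\big|=|\zeta| . \tag{12}
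$$

Let $\mathbb P^\circ$ and $\mathbb P$ be the laws of $(Z_1,U_L)$ in the plain and the normalized network. The chain rule for relative entropy and data processing give

$$
D:=D(\mathbb P^\circ\|\mathbb P)\le\sum_{\ell=1}^{L-1}\frac{\mathbb E^\circ\|W_{\ell+1}(\tau_\ell-t_\ell)\|^2}{2\sigma^2}=\sum_{\ell=1}^{L-1}\frac{n\,\mathbb E^\circ\|\tau_\ell-t_\ell\|^2}{2\sigma^2}\le CL .
$$

Use $e^{-S_L}\|f^L_u\|_2\,\nu(du)$ as a reference law for $U_L$, and then the Donsker–Varadhan inequality:

$$
\begin{aligned}
I^\circ(Z_1;U_L)&\le D+S_L+\mathbb E^\circ\ln\frac{f^L_{U_L}(Z_1)}{\|f^L_{U_L}\|_2}\\
&\le2D+S_L+\ln\mathbb E\,\frac{f^L_{U_L}(Z_1)}{\|f^L_{U_L}\|_2}=2D+2S_L .
\end{aligned}
$$

Inequality (5) holds in the plain network too, so Proposition 2 gives the upper bound for $L\le\lceil L_*/(1-\varepsilon)\rceil$. At that depth the bound is $C_\varepsilon\ln n$, and data processing covers larger $L$.

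For the lower bounds, note that $\mathbb E[T|Z=z]$ and $\mathbb E[T^2|Z=z]$ are Gaussian smoothings of bounded functions, hence Lipschitz in $z$. Replacing $W_{\ell+1}t_\ell$ by $W_{\ell+1}\tau_\ell$ therefore changes each expectation in the proof of Lemma 4 by at most $C\|\tau_\ell-t_\ell\|$. By (12), the recursion (10) still holds, and the rest of Section C applies unchanged. ∎
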